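# The Limits of Subset Pursuit: Asymptotically Tight Guarantees for Energy Minimization over Reduced Label Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Move-making methods handle large label sets by repeatedly minimizing the energy over a few labels per variable. Gould, Amat and Koller bounded the quality of the resulting local optima. They asked how the subsets should be chosen, and proposed choosing them dynamically ("subset pursuit").

We determine the asymptotically best guarantee for local optima when the subsets are chosen by any polynomial-time rule and every move is solved exactly. Consider their class of energies, with $K$ disjoint label blocks, cliques of size at most $r$, and nonzero clique values within a factor $\lambda$. For fixed $\lambda$ and $r$, and $K\to\infty$, keeping a fraction $\sigma$ of the blocks gives the ratio
$$F(\sigma)=\frac{\lambda\bigl(1-(1-\sigma)^r\bigr)-(\lambda-1)\sigma^r}{\sigma},$$
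which is $2-\sigma$ for Potts models. Subsets that ignore the energy attain this ratio, and no rule does better unless NP = RP. The lower bound uses the recent Unique Games Theorem. It follows from a general result, valid for arbitrary nonnegative potentials together with a soft equality, that turns gaps of label-restricted linear programs into hardness of finding subsets. We also show that the original guarantee is false for overlapping subsets.

## 1. Introduction

Many labeling problems have too many labels to be optimized in one piece. A common remedy is to offer each variable a few candidates, solve the smaller problem, and repeat. Both α-expansion [2] and fusion moves [3] work this way. The Alphabet SOUP framework of Gould, Amat and Koller [1] is the general form, in which each variable receives its own subset and any solver may be used in the inner loop. For a broad class of potentials, it guarantees that local optima are within a factor $\lambda r$ of the minimum.

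That work leaves three questions about the subsets. Which ones give the best bounds? How are the restricted problems related to the linear programming (LP) relaxation of the full problem? And can a *subset pursuit* method, which inspects the energy and the current assignment, choose better than a fixed schedule?

Hardness of approximation does not answer the last question, because the inner loop solves NP-hard problems. A pursuit rule never has to find a better assignment. It only has to name short lists that contain one. To rule this out, one must show that even such lists are hard to find.

We make three contributions. First, we prove a lower bound for all polynomial-time rules (Theorem 3.4). Suppose that, on one finite instance, no LP solution using $t$ new labels per variable improves a certain assignment, although the full LP improves it by more than a factor $\rho$. Then no rule offering $t$ labels can guarantee $\rho$ on energies built from the same potentials and a soft equality.

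Second, we obtain the asymptotically exact trade-off for the class of [1] with disjoint subsets (Theorem 3.3). It is attained by a rule that never looks at the energy. The same analysis converts dual bounds for the restricted problems into a bound on the full problem.

Last, we apply the lower bound to truncated priors, general metrics and overlapping subsets (Section 4).

All hardness statements assume NP ≠ RP and rely on the Unique Games Theorem [8]. Like the bound of [1], they concern the quality of local optima.

## 2. Background and Related Work

An *energy* is a sum $E(\boldsymbol x)=\sum_c\theta_c(\boldsymbol x_c)$ of nonnegative rational potentials over variables $i\in V$ with finite domains $D_i$. Unary terms are cliques of size one. An *LP solution* $\nu$ consists of a distribution $\nu_i$ on each $D_i$ and a distribution $\nu_c$ on the assignments of each clique, where $\nu_c$ has the marginals $\nu_i$. Its value is $E(\nu)=\sum_c\mathbb E_{\nu_c}\theta_c$. We write OPT and LP for the minimum over assignments and over LP solutions.

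The class treated in [1] can be described as follows. Each domain is partitioned into *blocks* $D_i^1,\dots,D_i^K$, some possibly empty. Cliques have at most $r$ variables and unary terms are arbitrary. Every other potential vanishes only on assignments whose labels lie in blocks of the same index, and its nonzero values differ by a factor of at most $\lambda$. We call this class $\mathcal C(K,r,\lambda)$. The statement in [1] also allows the blocks to overlap, but it is false in that case (Section 4).

Guarantees are known for many particular move families. They include α-expansion [2] and its primal-dual analysis [13], interval moves [15, 16], moves for higher-order Potts models [20], and moves that imitate LP rounding [14]. Persistency methods discard labels safely when the instance permits [22]. These results do not limit what an arbitrary choice of subsets can achieve.

The closest lower bounds concern polynomial-time algorithms with no inner solver. Manokaran et al. [6] turned LP integrality gaps for metric labeling into Unique Games hardness. This matches the Potts algorithm of Kleinberg and Tardos [4] and, with [17], the logarithmic ratio for metrics [4, 5]. Ene, Vondrák and Wu [7] extended the method to minimization problems with a soft equality constraint. An exact inner solver can beat these thresholds, so they do not apply to subset pursuit. The hardness of approximating NP witnesses [21] is related in spirit.

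Our reduction uses the long-code layout of [6, 7], and it applies Friedgut's theorem as Dinur and Safra did [12]. The new steps are to decode from the *subsets* without knowing the improving assignment, and to do so however small the improvement is.

We use two external theorems in the reduction. A *unique game* is a bipartite graph with positive edge weights and a permutation $\pi_e$ of $[R]$ on each edge. A labeling $s$ satisfies $e=(v,u)$ if $s(u)=\pi_e(s(v))$. The *value* is the largest fraction of the weight that can be satisfied.

**Unique Games Theorem** (conjectured in [9], proved in the preprint [8]). *For all $\varepsilon,\delta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\varepsilon$ from value at most $\delta$.*

**Junta Theorem** ([10]; this form is in [11, §10.3]). *Let $\Omega$ be a finite probability space whose atoms have probability at least $m$. A Boolean function on $\Omega^R$ with total influence at most $B$ agrees, outside a set of measure $\xi$, with a Boolean function of at most $j$ coordinates. Here $j$ depends only on $m$, $B$ and $\xi$.*

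## 3. Subset Pursuit

### 3.1. Pursuit Rules

A *move* is a family of subsets $A_i\subseteq D_i$. From $\boldsymbol x$ it *reaches* every assignment with $x_i'\in A_i\cup\{x_i\}$ for all $i$.

**Definition 3.1.** A *rule of width $t$* is a randomized polynomial-time algorithm that takes $E$ and $\boldsymbol x$ and outputs a list of moves with $|A_i|\le t$. It has *guarantee $\rho$* on a family of energies if, whenever $E(\boldsymbol x)>\rho\cdot\mathrm{OPT}$, with probability at least $1/2$ some listed move reaches an assignment of lower energy.

On $\mathcal C(K,r,\lambda)$ we measure width in blocks, so each $A_i$ must be covered by $t$ blocks. The two measures agree when blocks are single labels.

A rule may run message passing, solve relaxations, or generate proposals in any efficient way. It is not charged for solving its moves. A method that prunes every domain to $t$ labels, and retains an assignment within a factor $\rho$ of the optimum, is a rule with guarantee $\rho$.

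The *blind rule* lists one move for each $t$-element set $S\subseteq[K]$, namely $A_i=\bigcup_{k\in S}D_i^k$.

### 3.2. Rigid Assignments

**Definition 3.2.** An assignment $\boldsymbol x$ is *$t$-rigid* if $E(\nu)\ge E(\boldsymbol x)$ for every LP solution $\nu$ in which each $\nu_i$ gives positive probability to at most $t$ labels other than $x_i$.

When $t$ is smaller than the domains, a rigid assignment can be much worse than the full LP. The LP may need to spread its mass over many labels, and rigidity says nothing about such solutions.

### 3.3. Theoretical Guarantees

For $S,Q\subseteq[K]$ with $|S|=t$ and $|Q|=r$, one of them fixed and the other uniformly random, put
$$F_{K,t}=\frac Kt\Bigl(\lambda\Pr[S\cap Q\ne\emptyset]-(\lambda-1)\Pr[Q\subseteq S]\Bigr).\tag{1}$$
The two probabilities are $1-\binom{K-t}{r}/\binom Kr$ and $\binom tr/\binom Kr$. They are respectively concave and convex in $t$, and both vanish at $t=0$. Hence $F_{K,t}$ is nonincreasing in $t$. For $r\ge2$ it runs from $F_{K,1}=\lambda r$ to $F_{K,K}=1$.

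**Theorem 3.3.** *Fix $r\ge2$, a rational $\lambda\ge1$, $K>7\lambda r^2+1$ and $1\le t<K$.*

*(a) The blind rule has guarantee $F_{K,t}$ on $\mathcal C(K,r,\lambda)$.*

*(b) Unless NP = RP, no rule of width $t$ has a guarantee on this class smaller than*
$$\Bigl(1-\frac{7\lambda r^2}{K-1}\Bigr)F_{K-1,t}.$$
*This holds even when every block contains at most one label.*

*As $K\to\infty$ and $t/K\to\sigma\in[0,1]$, both bounds tend to $F(\sigma)$, where $F(0)=\lambda r$.*

In particular, no efficient rule that keeps a vanishing fraction of the labels improves the constant $\lambda r$ of [1]. Part (b) comes from the following result, which places no condition on the zeros or the range of the $\theta_c$.

**Theorem 3.4.** *Fix an energy $E$, a $t$-rigid assignment $\boldsymbol x$, a rational LP solution $\mu$, and $\rho>0$ with $\rho E(\mu)<E(\boldsymbol x)$. For each $i$, fix a nonnegative rational potential $\psi_i$ on $D_i\times D_i$ that vanishes exactly on the diagonal. Consider the energies built from arbitrary unary terms and nonnegative multiples of the $\theta_c$ and $\psi_i$. Unless NP = RP, no rule of width $t$ has guarantee $\rho$ on this family.*

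The hard instances have different domains for different variables. Missing labels can be restored with prohibitive unary costs, so the applications below also hold for a common label set.

The analysis of the blind rule gives more than part (a). Let $\mathrm{OPT}_S$ and $\mathrm{LP}_S$ be the exact and relaxed optima of the move $S$ from $\boldsymbol x$.

**Observation 3.5.** *For any energy in $\mathcal C(K,r,\lambda)$ with $2\le r\le K$, any $\boldsymbol x$, $\sigma=t/K$ and uniformly random $S$,*
$$\mathbb E\,\mathrm{OPT}_S\le(1-\sigma)E(\boldsymbol x)+\sigma F_{K,t}\,\mathrm{OPT},\qquad \mathbb E\,\mathrm{LP}_S\le(1-\sigma)E(\boldsymbol x)+\sigma F_{K,t}\,\mathrm{LP}.$$

By the first inequality, one random move multiplies the excess $E(\boldsymbol x)-F_{K,t}\mathrm{OPT}$ by at most $1-\sigma$ in expectation. By the second, any dual bounds $b_S\le\mathrm{LP}_S$ certify
$$\mathrm{OPT}\ge\frac{\mathbb E\,b_S-(1-\sigma)E(\boldsymbol x)}{\sigma F_{K,t}}.$$
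This extends the certificate for α-expansion [13]. All proofs are in the appendix.

## 4. Example Energies

**Potts Models.** For $\lambda=1$ and $r=2$, the hard instances of Theorem 3.3 are Potts models, and the threshold is $2-\sigma$. So as the number of labels grows, no efficient proposal generator improves the factor 2 of α-expansion, even if any fixed number of proposals are fused exactly. For higher-order Potts models the threshold is $(1-(1-\sigma)^r)/\sigma$.

**Truncated Priors.** Let the labels be $1,\dots,K$ and the pairwise terms be $w_{ij}h(|x_i-x_j|)$. Assume that $h(0)=0$, that $1\le h(d)\le h_{\max}$ for $d\ge1$, and that $h(d)=h_{\max}$ for $d\ge M$. Truncated linear and quadratic priors have this form. Contiguous windows, as in [1, 15, 16], are then asymptotically optimal.

**Corollary 4.1.** *Fix $h$ and $t\ge2Mh_{\max}$. The rule that lists all windows of $t$ consecutive labels has guarantee 2. For every $\varepsilon>0$ and all large $K$, no rule of width $t$ has guarantee $2-\varepsilon$ unless NP = RP.*

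**General Metrics.** For metric potentials on $K$ labels, the ratio $O(\log K)$ needs no inner solver [4, 5]. Exact moves over many labels do not improve its order.

**Corollary 4.2.** *Fix $0<c<1$. For infinitely many $K$ there is a metric on $K$ labels for which every rule of width $K^{1-c}$ has guarantee $\Omega(c\log K)$, unless NP = RP.*

**Overlapping Subsets.** Theorem 3.2 of [1] claims the factor $\lambda r$ whenever the subsets cover the domains and each zero-cost clique assignment lies within one move. Here is a counterexample.

Take a path $X_1,X_2,X_3$ with labels $0,\dots,4$. An edge costs 1 if its labels differ by more than 1, and 0 otherwise. Variable $X_i$ pays 0 for label $i+1$, pays $1/4$ for label 0, and pays 1 for any other label. The moves are the sets $\{k,k+1\}$, so the hypothesis holds with $\lambda=1$.

The assignment $(2,3,4)$ has energy 0 and $(0,0,0)$ has energy $3/4$. Every other assignment has energy at least 1, and no move offers all of 2, 3 and 4. So $(0,0,0)$ is a local optimum with infinite ratio. The proof in [1] shrinks the subsets to disjoint ones, which does not preserve the hypothesis. No better choice of subsets repairs this.

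**Corollary 4.3.** *Fix $q\ge2$. Consider pairwise energies with $q+1$ labels per variable, in which each pairwise term takes only the values 0 and one positive weight. Unless NP = RP, no rule of width $q-1$ has a finite guarantee.*

A move of this width omits as little as one label per variable.

## 5. Discussion

In the worst case, the choice of subsets matters little for the class of [1]. The guarantee is governed by the fraction of blocks that the inner solver can handle, and a coordinated random choice is asymptotically optimal. Larger gains from pursuit must come from further structure in the instances.

The lower bounds use a bad current assignment, which is constant in all our applications. A good initialization does not by itself avoid it. Lemma A.3 shows that this assignment is the unique optimum of any move containing it, unless the move reveals part of the underlying game. So the bounds persist for an algorithm that computes its own start in polynomial time and then opens with a move offering that constant label.

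We do not bound algorithms that alter the potentials passed to the inner solver, or that use its answers on other subproblems as hints. We also do not claim that the bound from rigidity is tight for every family of potentials, or treat clique sizes that grow with the instance. These cases remain open.

## A. Appendix

### A.1. Proof of Observation 3.5 and Theorem 3.3(a)

We average the expansion argument of [1, 2] over $S$. Given an assignment $\boldsymbol y$, let $y_i^S=y_i$ if the block of $y_i$ is in $S$, and $y_i^S=x_i$ otherwise.

Fix a clique, and suppose that $\boldsymbol y_c$ meets $j$ block indices. Let $u_j$ be the probability that $S$ contains at least one of them, and $v_j$ the probability that it contains all of them. If it contains all, then $\boldsymbol y_c^S=\boldsymbol y_c$. If it contains none, then $\boldsymbol y^S_c=\boldsymbol x_c$. In the remaining case $j\ge2$, so $\theta_c(\boldsymbol y_c)>0$ and $\theta_c(\boldsymbol y^S_c)\le\lambda\theta_c(\boldsymbol y_c)$. Therefore
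$$\mathbb E\,\theta_c(\boldsymbol y_c^S)\le(1-u_j)\theta_c(\boldsymbol x_c)+\bigl(\lambda u_j-(\lambda-1)v_j\bigr)\theta_c(\boldsymbol y_c).$$
Now $u_j\ge\sigma$. Also $\lambda u_j-(\lambda-1)v_j$ is nondecreasing in $j$ and equals $\sigma F_{K,t}$ at $j=r$. So
$$\mathbb E\,\theta_c(\boldsymbol y_c^S)\le(1-\sigma)\theta_c(\boldsymbol x_c)+\sigma F_{K,t}\,\theta_c(\boldsymbol y_c).\tag{2}$$

Summing (2) for an optimal $\boldsymbol y$ gives the first inequality of the observation, and hence part (a). For the second, draw $\boldsymbol y_c$ from an optimal LP solution. The map $\boldsymbol y\mapsto\boldsymbol y^S$ acts on each variable separately, so the image of that solution is an LP solution of the move. Averaging (2) finishes the proof. □

### A.2. Proof of Theorem 3.4

Let $n=|V|$, $q=\max_i|D_i|$ and $L=1+\sum_c\max\theta_c$. Let $\Omega_i$ be the support of $\mu_i$, with measure $\mu_i$, and let $m$ be the smallest atom of any $\Omega_i$. Scale the $\psi_i$ so that their nonzero values lie in $[1,\Psi]$. Fix a rational $\eta\in(0,1)$ with
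$$\rho\bigl(E(\mu)+n\eta(2+\Psi)\bigr)<E(\boldsymbol x).\tag{3}$$
The constants chosen below are rational and do not depend on $R$.

**Copies.** A *copy* has a variable $(i,z)$ with domain $D_i$ for each $i\in V$ and $z\in\Omega_i^R$. An assignment to it is a tuple $f$ of functions $f_i:\Omega_i^R\to D_i$. We identify $\boldsymbol x$ with the tuple of constant functions.

For a clique $c$, draw $R$ independent samples from $\mu_c$. They form points $z^i\in\Omega_i^R$ for $i\in c$. The laws of $(f_i(z^i))_{i\in c}$ make up an LP solution, and we write $E(f)$ for its value. Define
$$d(f,g)=\sum_i\Pr[f_i\ne g_i],\qquad |f|=d(f,\boldsymbol x),\qquad I(f)=\sum_i\sum_{\ell=1}^R\Pr[f_i(z)\ne f_i(z^{(\ell)})],$$
where $z^{(\ell)}$ is $z$ with coordinate $\ell$ resampled. Then $|E(f)-E(g)|\le L\,d(f,g)$. Put
$$\Phi(f)=E(f)-E(\boldsymbol x)+\eta|f|+\eta I(f),$$
and note that $\Phi(f)\ge-L$.

The first lemma says that a profitable copy uses more than $t$ new labels, in a way governed by few coordinates.

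**Lemma A.1.** *There are $\beta>0$ and $j\ge1$ with the following property, where $\xi=\beta/(8(t+1))$. If $\Phi(f)<0$, then there are an index $i$, a set $J$ of at most $j$ coordinates, and $t+1$ labels $a\ne x_i$ such that, for each of these labels, $\Pr[f_i=a]\ge\beta$ and the event $\{f_i=a\}$ is within measure $\xi$ of an event $H_a$ determined by $z_J$.*

*Proof.* From $\Phi(f)<0$ we get $|f|>0$ and
$$\eta I(f)\le E(\boldsymbol x)-E(f)\le L|f|.\tag{4}$$

We first bound $|f|$ from below. Choose $i$ such that $Z=\{f_i\ne x_i\}$ has measure $\zeta\ge|f|/n$. Let $p_\ell$ be the conditional probability of $Z$ given all coordinates except $\ell$. It is either 0 or at least $m$, so $p_\ell\ln(1/p_\ell)\le p_\ell(1-p_\ell)/m$. Tensorization of entropy gives
$$\zeta\ln\frac1\zeta\le\sum_\ell\mathbb E\Bigl[p_\ell\ln\frac1{p_\ell}\Bigr]\le\frac{I(f)}{2m}\le\frac{Ln\zeta}{2m\eta}.$$
Hence $|f|\ge\alpha:=\exp(-Ln/(2m\eta))$, and so $E(f)<E(\boldsymbol x)-\eta\alpha$.

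For each $i$, keep $x_i$ and the $t$ most likely other values of $f_i$, and replace all remaining values by $x_i$. Call the result $g$. Rigidity gives $E(g)\ge E(\boldsymbol x)$, so $d(f,g)>\eta\alpha/L$. Take a positive rational $\beta\le\eta\alpha/(Lnq)$. For some $i$, some replaced label has probability at least $\beta$, and so do the $t$ labels that were kept.

By (4), $I(f)\le Ln/\eta$. Apply the Junta Theorem to the indicators of these $t+1$ labels, and let $J$ be the union of the resulting coordinate sets. □

A move on a copy is a tuple $A$ of set-valued functions with $|A_i(z)|\le t$. Let $\tau=\beta/(8j(t+1)^2)$, and write $\chi=\sum_{T\subseteq[R]}\chi^{=T}$ for the orthogonal (Efron–Stein) decomposition. Let $\Lambda(A)$ be the set of coordinates $\ell$ such that some indicator $\chi=\mathbf 1[a\in A_i(\cdot)]$ satisfies
$$\sum_{T\ni\ell,\ |T|\le j}\|\chi^{=T}\|_2^2\ge\tau.$$
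For each $\chi$ these sums total at most $j$ over all $\ell$. So $|\Lambda(A)|\le b:=nqj/\tau$. The list $\Lambda(A)$ is computed from the move alone.

**Lemma A.2.** *Let $\Phi(f)<0$, with $J$ as in Lemma A.1. If the move $A$ reaches from $\boldsymbol x$ some $g$ with $d(f,g)\le\xi$, then $|g|\ge\beta/2$ and $\Lambda(A)\cap J\ne\emptyset$.*

*Proof.* First, $|g|\ge|f|-\xi\ge\beta/2$.

Since $|A_i(z)|\le t$, one of the $t+1$ labels has $\Pr[a\in A_i]\le1-\frac1{t+1}$. On the other hand, $g_i(z)=a$ forces $a\in A_i(z)$. Thus $\Pr[H_a,\ a\notin A_i]\le2\xi$, while $\Pr[H_a]\ge\beta/2$. It follows that
$$\Pr[a\in A_i\mid H_a]\ge1-\frac1{2(t+1)}.$$
Let $\chi=\mathbf 1[a\in A_i]$. Because $H_a$ is determined by $z_J$,
$$\sum_{\emptyset\ne T\subseteq J}\|\chi^{=T}\|_2^2=\operatorname{Var}\bigl(\mathbb E[\chi\mid z_J]\bigr)\ge\frac\beta2\cdot\frac1{4(t+1)^2}=j\tau.$$
Some $\ell\in J$ therefore belongs to $\Lambda(A)$. □

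**The instance.** Take a unique game with edge weights $w_e$ and no isolated vertices. Let $\deg$ denote weighted degree, and let $\operatorname{vol}$ of a vertex set be the sum of its degrees.

Give each vertex a copy. For an edge $e=(v,u)$, with $v$ on the left side, let $f_u^e(z)=f_u(z')$, where $z'_{\pi_e(\ell)}=z_\ell$. Let $d^\psi$ and $I^\psi$ be $d$ and $I$ with each disagreement charged by $\psi_i$. With $W=1+L/\xi$, define
$$\hat E(f)=\sum_{e=(v,u)}w_e\Bigl[E(f_v)+2\eta|f_v|+\eta I^\psi(f_v)+W\,d^\psi(f_v,f_u^e)\Bigr].$$
This energy belongs to the family in the theorem, and has polynomial size for fixed $R$. The assignment $\hat{\boldsymbol x}$ that equals $\boldsymbol x$ on every copy has energy $wE(\boldsymbol x)$, where $w=\sum_ew_e$.

Suppose that a labeling $s$ violates at most a fraction $2\varepsilon$ of the weight. On the copy of each vertex $v$, set $f_{v,i}(z)=z_{s(v)}$. Then $E(f_v)=E(\mu)$, both $|f_v|$ and $I(f_v)$ are at most $n$, and $f_v=f_u^e$ on satisfied edges. So
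$$\min\hat E\le w\bigl(E(\mu)+n\eta(2+\Psi)+2\varepsilon nW\Psi\bigr).$$
By (3), we can fix $\varepsilon\in(0,1/2)$ so small that in this case
$$\hat E(\hat{\boldsymbol x})>\rho\min\hat E.\tag{5}$$

**Decoding a move.** Put $\delta_1=\eta\beta/(4L)$ and $\delta_2=\delta_1^2/(8jb^2)$.

**Lemma A.3.** *A polynomial-time procedure takes a move of width $t$ for $\hat E$ and returns a vertex set $T$ with two properties.*

*(i) Some labeling of $T$ satisfies edges inside $T$ of weight at least $\delta_2\operatorname{vol}(T)$.*

*(ii) If the move reaches from $\hat{\boldsymbol x}$ some $f\ne\hat{\boldsymbol x}$ with $\hat E(f)\le\hat E(\hat{\boldsymbol x})$, then $T\ne\emptyset$.*

*Proof.* For a right vertex $u$, let $\Lambda_u=\Lambda(A_u)$, where $A_u$ is the part of the move on the copy of $u$. For a left vertex $v$, let $\Lambda_v$ consist of those $\ell$ for which the edges $e=(v,u)$ with $\pi_e(\ell)\in\Lambda_u$ have weight at least $\frac{\delta_1}{2j}\deg v$. Then $|\Lambda_v|\le2jb/\delta_1$. Call $e$ *matched* if $\pi_e(\Lambda_v)$ meets $\Lambda_u$.

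Start with all vertices. Repeatedly delete any vertex whose matched edges to the remaining vertices weigh less than $\delta_1/2$ times its degree in the game. Return the set $T$ that is left.

The matched edges inside $T$ weigh at least $\frac{\delta_1}4\operatorname{vol}(T)$. Labels drawn uniformly from the lists satisfy each of them with probability at least $\delta_1/(2jb^2)$. This proves (i).

For (ii), write $d_e=d(f_v,f_u^e)$. Call $e$ *good* if $\Phi(f_v)<0$ and $d_e\le\xi$. The bracket for $e$ in $\hat E(f)$ exceeds $E(\boldsymbol x)$ by at least
$$\Bigl(\Phi(f_v)+\frac L\xi d_e\Bigr)+\eta\bigl(|f_v|+d_e\bigr).$$
The first term is at least $-L$, and is nonnegative unless $e$ is good. The second is at least $\frac\eta2(|f_v|+|f_u|)$, by the triangle inequality. Summing over the edges and using $\hat E(f)\le\hat E(\hat{\boldsymbol x})$ gives
$$L\cdot w(\text{good edges})\ge\frac\eta2\sum_{p}\deg(p)\,|f_p|>0,$$
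where $p$ ranges over all vertices.

Let $Y\ne\emptyset$ be the set of endpoints of good edges. By Lemmas A.1 and A.2, $|f_p|\ge\beta/2$ for all $p\in Y$. So the good edges weigh at least $\delta_1\operatorname{vol}(Y)$.

For each left vertex $v\in Y$, fix the set $J_v$ given by Lemma A.1. Apply Lemma A.2 to $f_v$ and $f_u^e$, permuting the coordinates of $A_u$ accordingly. It shows that each good edge $e=(v,u)$ has some $\ell\in J_v$ with $\pi_e(\ell)\in\Lambda_u$. If $\ell\in\Lambda_v$, the edge is matched. The at most $j$ coordinates in $J_v\setminus\Lambda_v$ account for weight at most $\frac{\delta_1}2\deg v$. Hence the matched edges inside $Y$ weigh at least $\frac{\delta_1}2\operatorname{vol}(Y)$.

If all of $Y$ were deleted, we could charge each such edge to its first deleted endpoint and obtain a strictly smaller total. So $T\ne\emptyset$. □

**Deciding the game.** An improving move may reveal only a tiny part of the game, so we iterate. Suppose that a rule of width $t$ has guarantee $\rho$. Take $R$ from the Unique Games Theorem, with $\varepsilon$ as above and $\delta=\delta_2/3$. Normalize the input game to total weight 1. While more than half of the weight remains, do the following.

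1. Discard isolated vertices and build $\hat E$ for the remaining game.
2. Run the rule at $\hat{\boldsymbol x}$ polynomially many times, and apply Lemma A.3 to every listed move.
3. If some move yields $T\ne\emptyset$, remove this $T$ and its incident edges. Otherwise reject.

Accept once at least half of the weight is gone. Each round removes a vertex, so the algorithm runs in polynomial time.

The removed sets are disjoint, and a round removes weight at most $\operatorname{vol}(T)$. By (i), acceptance implies that the value is at least $\delta_2/2$. So games of value at most $\delta$ are always rejected.

If the value is at least $1-\varepsilon$, then in every round the remaining game has value at least $1-2\varepsilon$. By (5), the rule lists an improving move, except with exponentially small probability. By (ii), that move yields $T\ne\emptyset$. So the game is accepted with high probability, and NP = RP. □

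### A.3. Proof of Theorem 3.3(b)

For $r=2$ and $\lambda=1$, the instance below is the gap instance of [4] with an added default label.

Let $k=K-1$, $U=[k]$, $N=k-r+1$ and $F=F_{k,t}$. Put $\kappa=(1-7\lambda r^2/k)F$. For each $(r-1)$-subset $B\subseteq U$, take a variable $X_B$ with domain $\{0\}\cup(U\setminus B)$. For each $r$-subset $Q\subseteq U$, take a clique on the variables $X_{Q\setminus a}$, $a\in Q$. Its potential $\theta_Q$ is

- 0 on constant assignments,
- 1 on the *special* assignment, in which $X_{Q\setminus a}=a$ for all $a\in Q$,
- $\lambda$ otherwise.

The energy is
$$E=N\cdot\operatorname{avg}_Q\theta_Q+\kappa\cdot\operatorname{avg}_B\mathbf 1[X_B=0].$$
It lies in $\mathcal C(K,r,\lambda)$, with one label per block.

The assignment $\boldsymbol x\equiv0$ has energy $\kappa$. Let $\mu_Q$ be uniform on the special assignment and the $N-1$ constant assignments with value in $U\setminus Q$. Its marginals are uniform on the sets $U\setminus B$, so $\mu$ is an LP solution, and $E(\mu)=1$. By Theorem 3.4, with Potts potentials as the $\psi_i$, it suffices to show that $\boldsymbol x$ is $t$-rigid.

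Let $\nu$ be as in Definition 3.2, and view each $\nu_B$ as a vector indexed by $U$. Put $G=\operatorname{avg}_Q\mathbb E_{\nu_Q}\theta_Q$ and $P=\operatorname{avg}_B\|\nu_B\|_1$. Since $E(\nu)=NG+\kappa(1-P)$, we must show that $NG\ge\kappa P$.

*The marginals are close to one sparse vector.* Let $p_Q$ and $s_Q$ be the probabilities under $\nu_Q$ of a nonconstant assignment and of the special assignment. Then
$$\mathbb E\,\theta_Q=\lambda p_Q-(\lambda-1)s_Q\ge p_Q.$$
For $B,B'\subset Q$ we have $\|\nu_B-\nu_{B'}\|_1\le2p_Q$.

Join two independent uniform sets $B_0$ and $B$ by a uniformly random shortest sequence of single-element swaps. There are at most $r-1$ swaps. Given their number, each swap takes place within a uniformly distributed $Q$, by symmetry. So for some $B_0$, the vector $\varphi=\nu_{B_0}$ satisfies
$$\operatorname{avg}_B\|\nu_B-\varphi\|_1\le2rG.$$
It has at most $t$ nonzero entries, and $\|\varphi\|_1\ge P-2rG$.

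Put $e_Q=\sum_{a\in Q}|\nu_{Q\setminus a}(a)-\varphi(a)|$. If $Q$ and $a\in Q$ are uniform, then $B=Q\setminus a$ is uniform and $a$ is uniform among the $N$ labels of $U\setminus B$. Hence $\operatorname{avg}_Qe_Q\le2r^2G/N$.

*A sparse vector is expensive.* In the clique $Q$, only $X_{Q\setminus a}$ can take the label $a\in Q$. Thus $s_Q\le\nu_{Q\setminus a}(a)\le p_Q$ for every $a\in Q$, and
$$\mathbb E\,\theta_Q\ge\lambda\max_{a\in Q}\varphi(a)-(\lambda-1)\min_{a\in Q}\varphi(a)-2\lambda e_Q.$$
Write $\varphi$ as the integral of the indicators of its level sets. By (1), a level set of size $u\le t$ contributes $uF_{k,u}/k\ge uF/k$ to the average of the first two terms. Using $F\le\lambda r$ and $N\le k$, we obtain
$$G\ge\frac Fk(P-2rG)-\frac{4\lambda r^2}NG\ge\frac{FP}k-\frac{6\lambda r^2}NG.$$
Therefore
$$NG\ge FP\cdot\frac Nk\cdot\frac N{N+6\lambda r^2}\ge FP\Bigl(1-\frac rk\Bigr)\Bigl(1-\frac{6\lambda r^2}k\Bigr)\ge\kappa P.$$

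This proves (b). The limit in Theorem 3.3 follows from (1). For $\sigma=0$, use $\Pr[S\cap Q\ne\emptyset]=rt/K-O_r(t^2/K^2)$ and $\Pr[Q\subseteq S]\le(t/K)^r$. □

### A.4. Proofs of the Corollaries

**Corollary 4.1.** Use all integer intervals of length $t$ that meet $[K]$, so that each label lies in $t$ of them. Let $\boldsymbol y$ be optimal. For each window, move to $y_i$ exactly those variables whose $y_i$ lies in it, and sum the changes in energy over all windows.

A unary term contributes $t(\theta_i(y_i)-\theta_i(x_i))$. For an edge, let $d=|y_i-y_j|$ and $d'=\min(d,t)$. Both labels lie in $t-d'$ windows, and exactly one lies in $2d'$ windows. The edge therefore contributes at most $w_{ij}$ times
$$(t-d')h(d)+2d'h_{\max}-t\,h(|x_i-x_j|).$$
The first two terms total at most $2t\,h(d)$. This is clear for $d=0$ and for $d\ge M$, and otherwise follows from $t\ge2Mh_{\max}$. So the total change is at most $t(2\,\mathrm{OPT}-E(\boldsymbol x))$, which gives guarantee 2.

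Labels spaced $M$ apart form a Potts model. The lower bound thus follows from Theorem 3.3(b) with $\lambda=1$ and $r=2$. □

The other two corollaries share a construction. Let $H$ be a $q$-fold cover of a simple graph $G$. The vertices of $H$ are split into fibers of size $q$, one for each vertex of $G$, and each edge of $G$ lifts to a perfect matching between two fibers. Let $D_i$ consist of the fiber over $i$ and a label 0 with unary cost $\kappa$. Take $\boldsymbol x\equiv0$, and let $\mu$ be uniform on the fibers and the matchings.

Call a pair of labels *compatible* if it is $(0,0)$ or an edge of $H$. For an LP solution $\nu$, let $\varphi(a)=\nu_i(a)$ for $a$ in the fiber over $i$. For a matched pair $ab$ over $ij$,
$$|\varphi(a)-\varphi(b)|\le\Pr[X_i=a,X_j\ne b]+\Pr[X_i\ne a,X_j=b].$$
Summing gives
$$\sum_{ij\in G}\Pr_{\nu_{ij}}[\text{incompatible}]\ge\frac12\sum_{ab\in H}|\varphi(a)-\varphi(b)|.\tag{6}$$
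The assignment $\boldsymbol x$ is $t$-rigid if the pairwise cost of every $\nu$ in Definition 3.2 is at least $\kappa\|\varphi\|_1$.

**Corollary 4.2.** Let $G$ be a bipartite 6-regular Ramanujan graph on $n_0$ vertices with girth $g=\Omega(\log n_0)$. There are infinitely many such graphs [18]. Every bipartite Ramanujan graph has a Ramanujan 2-fold cover [19]. So for every power of two $q$, there is a cover $H$ with second eigenvalue at most $2\sqrt5$. In it, every set $Z$ of at most half the vertices has at least $(3-\sqrt5)|Z|\ge|Z|/2$ boundary edges.

Use the shortest-path metric of $H$ truncated at $g-1$, and put label 0 at distance $g-1$ from all others. A shortest path between unmatched labels over an edge of $G$ projects to a non-backtracking walk joining the ends of that edge, other than the edge itself. So incompatible pairs are at distance $g-1$.

For $t=q/2$, the support of $\varphi$ contains at most half of the vertices of $H$. By (6), and expansion applied to the level sets of $\varphi$, the pairwise cost is at least $(g-1)\|\varphi\|_1/4$. Thus $\boldsymbol x$ is $t$-rigid for $\kappa=(g-1)/4$. Since $E(\mu)=3n_0$, the ratio $E(\boldsymbol x)/E(\mu)$ is $(g-1)/12$.

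There are $K=qn_0+1$ labels. Choose the least power of two $q$ with $q/2\ge K^{1-c}$. Then $\log K=O(c^{-1}\log n_0)$. Apply Theorem 3.4, with the metric itself as $\psi_i$. □

**Corollary 4.3.** Let $G$ be a triangle and $H$ a cycle of length $3q$. Charge 0 for compatible pairs and 1 for all others, so that $E(\mu)=0$. For $t=q-1$, the function $\varphi$ vanishes somewhere on $H$. The right side of (6) is then at least $\max\varphi\ge\|\varphi\|_1/(3q)$. So $\boldsymbol x$ is $t$-rigid for $\kappa=1/(3q)$, and $E(\boldsymbol x)>0$. Theorem 3.4, with Potts potentials as the $\psi_i$, applies for every $\rho$. □

## References

[1] S. Gould, F. Amat, and D. Koller. Alphabet SOUP: A framework for approximate energy minimization. In *CVPR*, 2009.

[2] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE PAMI*, 2001.

[3] V. Lempitsky, C. Rother, S. Roth, and A. Blake. Fusion moves for Markov random field optimization. *IEEE PAMI*, 2010.

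[4] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *JACM*, 2002.

[5] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 2004.

[6] R. Manokaran, J. Naor, P. Raghavendra, and R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. In *STOC*, 2008.

[7] A. Ene, J. Vondrák, and Y. Wu. Local distribution and the symmetry gap: Approximability of multiway partitioning problems. In *SODA*, 2013. Full version arXiv:1503.03905.

[8] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[9] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[10] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.

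[11] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Annals of Mathematics*, 2005.

[13] N. Komodakis and G. Tziritas. Approximate labeling via graph cuts based on linear programming. *IEEE PAMI*, 2007.

[14] M. P. Kumar. Rounding-based moves for metric labeling. In *NIPS*, 2014.

[15] A. Gupta and É. Tardos. A constant factor approximation algorithm for a class of classification problems. In *STOC*, 2000.

[16] M. P. Kumar, O. Veksler, and P. Torr. Improved moves for truncated convex models. *JMLR*, 2011.

[17] H. Karloff, S. Khot, A. Mehta, and Y. Rabani. On earthmover distance, metric labeling, and 0-extension. *SIAM Journal on Computing*, 2009.

[18] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.

[19] A. Marcus, D. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 2015.

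[20] P. Dokania and M. P. Kumar. Parsimonious labeling. In *ICCV*, 2015.

[21] U. Feige, M. Langberg, and K. Nissim. On the hardness of approximating NP witnesses. In *APPROX*, 2000.

[22] A. Shekhovtsov. Maximum persistency in energy minimization. In *CVPR*, 2014.
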